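# Optimal Safe Search in Imperfect-Information Games from a Scalar Value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

ReBeL plays an approximate Nash equilibrium of a two-player zero-sum game by searching with a learned value network. Its exploitability bound, $C_1\delta+C_2/\sqrt T$, requires the network to predict the value of every infostate to within $\delta$. This paper weakens that hypothesis and strengthens the conclusion. We assume only that the single value of each public belief state is predicted to within $\delta$. Suppose a leaf contains at most $K$ infostates and play crosses at most $D$ depth limits. With $T$ network calls per leaf, our agent has exploitability $O(D\delta(1+K/\log T))$, plus a term that decays faster than every power of $T$. For small $\delta$, we prove that the first term is optimal up to an absolute constant. If infostate values are available, the bound becomes $4D\delta+25De^{-T/(20K)}$.

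## 1 Introduction

Depth-limited search lets an agent play a game that is too large to solve, by replacing distant parts of the game with a learned value function. Brown, Bakhtin, Lerer and Gong [1] combined this idea with self play in imperfect-information games. Their algorithm, ReBeL, evaluates **public belief states (PBSs)**. Their main guarantee [1, Theorem 3] bounds exploitability by $C_1\delta+C_2/\sqrt T$. Here $\delta$ is the network error, each leaf is evaluated $T$ times, and the constants depend on the game. (The printed statement also multiplies the second term by $\delta$. We compare with the form that its proof supports.)

That guarantee needs a separate accurate prediction for every infostate. Brown et al. observe that infostate values are supergradients of the scalar PBS value, so that the scalar would suffice in principle. This observation does not survive approximation.

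For example, let player 1 see a coin that shows heads with probability $p$, and let player 2 win one unit for guessing it and lose one otherwise. The PBS value is $-|2p-1|$. For $p\ne1/2$, the two infostates of player 1 have values $1$ and $-1$. A staircase function can approximate the PBS value arbitrarily well while having derivative zero almost everywhere. Differentiating it gives both infostates the same value.

This paper shows that an approximate scalar value nevertheless suffices, and determines its cost. Below, $L$ bounds the number of leaves of a subgame and $c>0$ is an absolute constant.

| | Accuracy assumed | Network term | Search term |
|---|---|---|---|
| ReBeL [1] | every infostate | $C_1\delta$ | $C_2/\sqrt T$ |
| Theorem 3(a) | PBS value only | $O(D\delta(1+K/\log T))$ | $O(DKLe^{-T^c/K})$ |
| Theorem 3(b) | every infostate | $4D\delta$ | $25De^{-T/(20K)}$ |

Theorem 4 shows that both new network terms are optimal for small $\delta$. The results hold however the network was trained, and the network need not be continuous, concave or convex.

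## 2 Related Work

CFR-D [2], DeepStack [3], ReBeL [1] and Student of Games [4] search with vectors of infostate values, and their guarantees have a $1/\sqrt T$ search term. Kovařík et al. [5] study which properties of these vectors depth-limited CFR needs. Sokota et al. [6] show that exact solutions of a regularized public belief game give regularized equilibria of the original game. We know of no earlier guarantee that is linear in the error of an arbitrary scalar network and uses polynomially many calls.

The closest work on scalar evaluations concerns a single convex function in dimension $K$. Belloni et al. [7], building on [8], use annealing to reach error $O(K\delta)$. Risteski and Li [9] show that this is optimal up to logarithmic factors for polynomially many evaluations and small $\delta$. Our Lemma 2 is this annealing method run to a lower temperature, and Theorem 4 adapts the hidden-direction idea of [9]. We prove both in full because we need matching dependence on $T$. Sampling uses the proximal sampler [10], with an analysis close to [11, 12]. Obtaining a supergradient from an optimizer follows [13].

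Our search uses the method of inscribed ellipsoids [14], with two ellipsoids per leaf. Extracting a solution from the cuts follows accuracy certificates [15] and the ellipsoid-against-hope method [16]. Dong et al. [17] obtained a number of calls nearly linear in the total dimension for minimizing sums of convex functions with exact subgradients. Linear programs over stored value vectors appear in [18]. The re-solving game is the max-margin game of [19], and Lemma 1 uses the splitting argument of Aumann and Maschler [20].

## 3 Notation and Background

We consider finite two-player zero-sum games with perfect recall and public states as in [1]. Play starts from a single history, and its end is public. The total payoff lies in $[-1,1]$ and is paid at the end. The product of chance probabilities along a history $h$ is $\chi(h)>0$. Inequalities and absolute values of vectors are coordinatewise. The letters $c,C$ denote positive absolute constants.

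Let $S_i(z)$ be the infostates of player $i$ at public state $z$. A **range** is a vector $r_i\in\mathbb R_+^{S_i(z)}$. Define

$$(M_ir_{-i})(s)=\sum_{h\in\mathcal H(s)}\chi(h)\,r_{-i}(s_{-i}(h)),\qquad m_z(r)=\langle r_1,M_1r_2\rangle=\langle r_2,M_2r_1\rangle ,$$

where $\mathcal H(s)$ is the set of histories in $s$. If the ranges are the players' own reach probabilities, then $m_z(r)$ is the probability of reaching $z$. A **PBS** is a triple $\beta=(z,r_1,r_2)$ with $m_z(r)>0$. It gives $h$ a probability proportional to $\chi(h)r_1(s_1(h))r_2(s_2(h))$.

Let $v_i^\pi(h)$ be the expected payoff from $h$ under the profile $\pi$. The counterfactual best-response values are

$$B_i(r_{-i},\pi_{-i})(s)=\max_{\pi_i}\sum_{h\in\mathcal H(s)}\chi(h)\,r_{-i}(s_{-i}(h))\,v_i^{\pi}(h).$$

Thus $|B_i|\le M_ir_{-i}$. The **PBS value** is

$$V_i(\beta)=\min_{\pi_{-i}}\langle r_i,B_i(r_{-i},\pi_{-i})\rangle/m_z(r),$$

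and $V_1=-V_2$. The **infostate values** of an equilibrium $\pi^*$ at $\beta$ are the ratios $B_i(r_{-i},\pi^*_{-i})(s)/(M_ir_{-i})(s)$, wherever the denominator is positive.

A **scalar network with error $\delta$** is a measurable function that is within $\delta$ of $V_1$ at every leaf PBS. A **vector network with error $\delta$** returns numbers in $[-1,1]$ within $\delta$ of the infostate values of some equilibrium at that PBS. Averaging player 1's outputs under the PBS turns a vector network into a scalar network with the same error.

The public tree is divided into fixed depth-limited subgames. Each **leaf** is a nonterminal public state and is the root of the next subgame. We use three parameters:

- every leaf $\ell$ has $|S_1(\ell)|+|S_2(\ell)|\le K$;
- every subgame has at most $L$ leaves;
- every play passes through at most $D\ge1$ leaves.

An **agent with budget $T$** knows the rules of the subgames entered so far. It learns about the rest of the game only by calling the network at leaves of the current subgame. Its number of calls in a subgame is at most $T$ times the number of leaves, which is the cost of $T$ iterations of ReBeL.

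The agent's **exploitability** is its game value minus its worst-case expected payoff. As in [1], the expectation includes the agent's hidden random bits. Two agents with exploitability at most $e$ form a $2e$-Nash equilibrium.

## 4 From PBS Values to Infostate Values

Search does not need vectors that are close to equilibrium values. It needs vectors that the opposing player can nearly enforce as upper bounds.

An **answer** at $(z,r_1,r_2)$ is a pair of vectors $a_i\in\mathbb R^{S_i(z)}$. It is **balanced** if

$$|a_i|\le M_ir_{-i}\quad(i=1,2),\qquad \langle a_1,r_1\rangle+\langle a_2,r_2\rangle\le0 .$$

It is **$\eta$-sound** if there are continuation policies $\pi_1,\pi_2$ such that

$$B_i(r_{-i},\pi_{-i})\le a_i+\eta M_ir_{-i}\quad(i=1,2).$$

The following theorem is a robust counterpart of [1, Theorem 1]. The parameter $\kappa$ trades calls for accuracy.

**Theorem 1.** *Let $\delta,\gamma\in(0,1/2]$ and $\kappa\ge1$. Given a leaf PBS and a scalar network with error $\delta$, a randomized algorithm makes at most $(Ke^\kappa\log(2/\delta))^C\log(2/\gamma)$ calls at that leaf and returns a balanced answer. With probability at least $1-\gamma$, the answer is $\delta(20+2K/\kappa)$-sound.*

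*For a vector network with any error $\delta\ge 0$, one call gives a balanced, $2\delta$-sound answer.*

The proofs of all results are in the appendix.

## 5 Search in a Depth-Limited Subgame

We describe the agent as player 1. At the root $z$ of a subgame it holds its own range $r\ne0$ and a **cap** $b$ on the opponent's counterfactual values, with $|b|\le M_2r$.

A realization plan assigns to each of a player's action sequences its root weight times the product of that player's action probabilities. Let $X_1$ be the polytope of plans in the subgame with root weights $r$. Let $X_2$ be the polytope of plans whose root weights $q\ge0$ satisfy $m_z(r,q)=1$ and vanish wherever $M_2r$ does. The opponent therefore chooses its own range.

A plan $x_i$ induces a range $x_{i,\ell}$ at leaf $\ell$. Write $m_\ell(x)=m_\ell(x_{1,\ell},x_{2,\ell})$. Let $U_2(x)$ be the opponent's expected payoff from terminal histories inside the subgame, and put $R_2(x)=U_2(x)-\langle b,q\rangle=-R_1(x)$. The terminal and leaf probabilities sum to one, and $|\langle b,q\rangle|\le1$. Hence

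$$\sum_\ell m_\ell(x)\le1,\qquad |R_i(x)|+3\sum_\ell m_\ell(x)\le4. \tag{1}$$

### 5.1 Combining answers

Suppose that leaf $\ell$ has balanced answers $a^j$ at ranges $r^j$. For a range $y$ of player $i$ and weights $\rho\ge0$, define

$$b_{i,\ell}(y,\rho)=\sum_j\rho_ja^j_{-i}+3M_{-i}\Big|y-\sum_j\rho_jr_i^j\Big| .$$

**Lemma 1.** *We have $b_{i,\ell}(y,\rho)\ge-M_{-i}y$. If the answers are $\eta$-sound with $\eta\le2$, then player $i$ has a continuation policy with $B_{-i}(y,\pi_i)\le b_{i,\ell}(y,\rho)+\eta M_{-i}y$.*

The best bound on the other player's payoff that player $i$ can assemble from the answers is the value of a linear program:

$$\lambda_i=\min_{x_i\in X_i,\ \rho\ge0}\ \max_{x_{-i}\in X_{-i}}\Big[R_{-i}(x)+\sum_\ell\langle b_{i,\ell}(x_{i,\ell},\rho_\ell),x_{-i,\ell}\rangle\Big]. \tag{2}$$

The search aims to make the gap $\lambda_1+\lambda_2$ small.

### 5.2 Choosing the next PBS

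Leaves with $m_\ell\equiv0$ on $X_1\times X_2$ contribute nothing and are ignored. For each remaining leaf and each player, define the cone

$$P_{i,\ell}=\big\{(\alpha,y):\ y\ge0,\ \ |\alpha|\le3M_iy,\ \ \langle\alpha,r_i^j\rangle+\langle a^j_{-i},y\rangle\ge0\text{ for all }j\big\}.$$

We fix $y(s)=0$ if $x_{-i,\ell}(s)$ vanishes on all of $X_{-i}$, and fix $\alpha(s)=0$ if $(M_ix_{-i,\ell})(s)$ does. Volumes and interiors refer to the remaining coordinates.

A **candidate** $u$ consists of plans $x_i\in X_i$ and vectors $\alpha_{i,\ell}$. Its blocks are $u_{i,\ell}=(\alpha_{i,\ell},x_{-i,\ell})$. Define the convex function

$$G(u)=\sum_{i=1}^2\max_{x_i'\in X_i}\Big[R_i(x_i',x_{-i})+\sum_\ell\langle\alpha_{i,\ell},x'_{i,\ell}\rangle\Big].$$

**Algorithm 1.** Start with no answers, and repeat the following at most $N$ times.

1. Stop if $\lambda_1+\lambda_2\le0$.
2. Choose a candidate with $G(u)\le0$ and ellipsoids $E_{i,\ell}\subseteq P_{i,\ell}$ centered at its blocks, maximizing $\sum_{i,\ell}\log\operatorname{vol}E_{i,\ell}$ to within $0.01$.
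3. Choose a leaf with $\langle\alpha_{1,\ell},x_{1,\ell}\rangle+\langle\alpha_{2,\ell},x_{2,\ell}\rangle\le0$. Obtain and store an answer at $(\ell,x_{1,\ell},x_{2,\ell})$.

Step 2 is a convex determinant-maximization problem and makes no network calls.

**Theorem 2.** *Let $n=\sum_\ell(|S_1(\ell)|+|S_2(\ell)|)$. For arbitrary balanced answers, Algorithm 1 is well defined and ends with $\lambda_1+\lambda_2\le25e^{-N/(20n)}$. If there are no leaves, the gap is zero.*

The theorem does not assume soundness, so network errors cannot slow the search.

## 6 Safe Play at Test Time

The agent starts with $r=1$ and $b=0$. In each subgame it runs Algorithm 1, obtaining answers from Theorem 1, and then plays a minimizer $x_1$ of (2). On reaching leaf $\ell$, it continues with

$$r=x_{1,\ell},\qquad b=\min\{b_{1,\ell}(x_{1,\ell},\rho_\ell),\ M_2x_{1,\ell}\}. \tag{3}$$

Lemma 1 gives $|b|\le M_2r$, as required. The agent never uses the opponent's actual policy.

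**Theorem 3 (main theorem).** *There is an absolute constant $C$ such that the following hold in every game and for either player.*

*(a) Given a scalar network with error $\delta\in(0,1/2]$ and a budget $T\ge(K\log(2L/\delta))^C$, the agent has exploitability at most*

$$CD\delta\Big(1+\frac K{\log T}\Big).$$

*(b) Given a vector network with error $\delta\ge0$ and an integer budget $T\ge1$, the agent has exploitability at most*

$$4D\delta+25De^{-T/(20K)}.$$

In (a), $\delta$ is only an upper bound on the error. For arbitrary $\delta\ge0$ and $T\ge2$, we may replace it by $\max\{\delta,\,2Le^{-T^{1/C}/K}\}$. This gives the bound in the introduction, which is trivial if the maximum exceeds $1/2$.

No agent has a better dependence on $D$, $K$ and $T$ in the network term.

**Theorem 4.** *Let $D\ge1$, $K\ge2$, $T\ge2$ and $0<\delta\le1/(DK^2)$. For every randomized agent with budget $T$, there are a game with parameters $D,K$ and $\log L=O(K\log K)$, and a scalar network with error $\delta$, on which its exploitability is at least*

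$$cD\delta\Big(1+\frac K{\log T}\Big).$$

*For vector networks, the lower bound $cD\delta$ holds.*

On these games, the budget required by Theorem 3(a) is polynomial in $K$ and $\log(1/\delta)$. The two bounds match for every larger budget. In particular, reaching exploitability $O(D\delta)$ takes $O(K\log(1/\delta))$ calls per leaf with a vector network, but can take $e^{\Omega(K)}$ calls with a scalar network of the same accuracy.

## 7 Conclusions

An approximate scalar PBS value is enough for safe search, with exploitability linear in its error. The optimal coefficient is $\Theta(D(1+K/\log T))$ once $\delta$ is small and $T$ exceeds a polynomial threshold.

These results count network calls. The calls are adaptive and may be spread unevenly over the leaves, and each search step costs much more than a CFR update. We have not optimized the exponent in Theorem 3(a) or run experiments. We also take the network's uniform accuracy as given and do not analyze its training.

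## A Proofs for Value Functions (Theorem 1)

We use three published facts about a log-concave density $\mu$ on $\mathbb R^k$.

- **(F1)** For smooth $h$, $\operatorname{Var}_\mu h\le C\operatorname{tr}(\operatorname{Cov}\mu)\,\mathbb E_\mu\|\nabla h\|^2$ [21].
- **(F2)** A one-dimensional marginal with variance $s^2$ has density at most $1/s$ [22].
- **(F3)** If $\mu$ has mean zero and identity covariance, then $\mathbb E\|X\|^4\le Ck^2$, and $\mu(w)\ge e^{-Ck}\sup\mu$ whenever $\|w\|\le1/9$ [22].

Let $\Delta=\{x\in\mathbb R_+^k:\sum_sx(s)\le1\}$.

**Lemma 2.** *Let $F:\Delta\to[-2,2]$ be continuous and convex, and let $\hat F$ be measurable with $|\hat F-F|\le\delta\le1/2$. For $\kappa\ge1$, one can use $(ke^\kappa\log(2/\delta))^C\log(2/\gamma)$ evaluations of $\hat F$ to find $x\in\Delta$ such that, with probability at least $1-\gamma$,*

$$F(x)\le\min F+\delta(11+2k/\kappa).$$

*Proof.* For $0\le t\le\kappa/\delta$, let $\mu_t\propto e^{-tF}$ and $\nu_t\propto e^{-t\hat F}$ be densities supported on $\Delta$. With $\Lambda=e^{2\kappa}$, we have $\Lambda^{-1}\mu_t\le\nu_t\le\Lambda\mu_t$.

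Put $Z(t)=\int_\Delta e^{-t(F-\min F)}$. Contracting $\Delta$ toward a minimizer and using convexity gives

$$Z(\theta t)\le\theta^{-k}Z(t)\qquad(0<\theta\le1). \tag{4}$$

In particular, $\mathbb E_{\mu_t}e^{t(F-\min F)/2}\le2^k$. At $t=\kappa/\delta$, Markov's inequality gives

$$\nu_t\{F-\min F>\delta(9+2k/\kappa)\}\le\Lambda2^ke^{-k-9\kappa/2}<1/4 .$$

It therefore suffices to sample within total variation $1/4$ of $\nu_{\kappa/\delta}$. We then repeat $\lceil\log_2(1/\gamma)\rceil$ times and keep the point with least $\hat F$, which loses another $2\delta$.

*Schedule.* Use $t=0$, then $t=1/8$, and then multiply $t$ by $1+1/(2k)$ until it reaches $\kappa/\delta$, shortening the last step. There are $J=O(k\log(2\kappa/\delta))$ steps. For consecutive values $t<t'$,

$$\mu_{t'}\le2\mu_t,\qquad\int\mu_t^2/\mu_{t'}\le2. \tag{5}$$

For $t=0$, this holds because $F-\min F\le4$. Otherwise it follows from (4), since $\mu_{t'}/\mu_t\le Z(t)/Z(t')$ and the integral equals $Z(2t-t')Z(t')/Z(t)^2$.

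*Rounding.* Take independent pairs $X,X'\sim\nu_t$, and let $\Sigma$ be the average of $(X-X')(X-X')^\top/2$. Its mean $\operatorname{Cov}\nu_t$ lies between $\Lambda^{-1}\operatorname{Cov}\mu_t$ and $\Lambda\operatorname{Cov}\mu_t$.

In coordinates where $\mu_t$ is isotropic, (F3) bounds the expected squared Frobenius norm of each term by $C\Lambda k^2$. By Chebyshev's inequality, $C\Lambda^3k^2J$ pairs ensure, with probability at least $1-1/(8J)$, that

$$(2\Lambda)^{-1}\operatorname{Cov}\mu_t\preceq\Sigma\preceq2\Lambda\operatorname{Cov}\mu_t .$$

By (5), $\operatorname{Cov}\mu_{t'}\preceq2\operatorname{Cov}\mu_t$. A density on the line bounded by $H$ has variance at least $1/(12H^2)$. So (5) and (F2) also give $\operatorname{Cov}\mu_{t'}\succeq\operatorname{Cov}\mu_t/48$.

Change coordinates so that $\Sigma=I$, and write $\mu=\mu_{t'}$ and $\nu=\nu_{t'}$. Then

$$I/(96\Lambda)\preceq\operatorname{Cov}\mu\preceq4\Lambda I. \tag{6}$$

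*An ideal chain.* From $X$, draw $Y=X+\sigma\xi$ with $\xi$ standard Gaussian and $0<\sigma\le1$. Then redraw $X$ from its conditional law given $Y$ under the prior $\nu$.

By (F1), (6) and comparison of the densities, $\operatorname{Var}_\nu h\le Q\,\mathbb E_\nu\|\nabla h\|^2$ with $Q=C\Lambda^3k$. For bounded $g$, put $h(x)=\mathbb Eg(x+\sigma\xi)$. Bessel's inequality gives $\sigma^2\|\nabla h(x)\|^2\le\operatorname{Var}g(x+\sigma\xi)$. Thus, for $X\sim\nu$,

$$\operatorname{Var}h(X)\le\frac Q{\sigma^2}\big(\operatorname{Var}g(Y)-\operatorname{Var}h(X)\big).$$

The transition operator is the map $g\mapsto h$ composed with its adjoint. Its norm on mean-zero functions is therefore at most $(1+\sigma^2/Q)^{-1}$.

Start the chain from $\nu_t$. By (5), the initial density relative to $\nu$ has second moment at most $2\Lambda^3$. By Jensen's inequality, the same bound holds for every later $X$ and $Y$ relative to their stationary laws. After $\lceil\sigma^{-5/2}\rceil$ steps, the distance from $\nu$ in total variation is at most $\sqrt{2\Lambda^3}\,Q\sqrt\sigma$.

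*Implementing a step.* Given $Y=y$, draw $N=\lceil\sigma^{-12}\rceil$ points from $\mathcal N(y,\sigma^2I)$. Select one with probability proportional to $\nu$, which needs only values of $\hat F$. If all weights vanish, keep the old point.

Let $\bar\nu$ be the stationary density of $Y$, and put $w(x,y)=\nu(x)/\bar\nu(y)$. The weight $w$ of each proposal has mean one. By Jensen's inequality, the output density is at least the exact conditional density times $N/(w+N-1)\ge1-w/N$. The stationary mean of the error in total variation is thus at most

$$\mathbb E\min\{1,w/N\}\le N^{-1/2}+\Pr(w>\sqrt N).$$

For the analysis, place the mean of $\mu$ at the origin. By (F3) and (6), $\mu\ge e^{-Ck}\sup\mu$ on the ball of radius $r_0=1/(90\sqrt\Lambda)$. If $\|x-y\|\le r_0/k$, log-concavity between $x$ and $k(y-x)$ gives

$$\nu(x)\le C\Lambda\,\mu\big(ky/(k+1)\big)=:H(y).$$

Since $\mathbb E[H(Y)/\bar\nu(Y)]=\int H\le C\Lambda$, Markov's inequality yields

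$$\Pr(w>\sqrt N)\le\Pr(\sigma\|\xi\|>r_0/k)+C\Lambda/\sqrt N\le\operatorname{poly}(k,\Lambda)\,\sigma^6,$$

where we used $\mathbb E\|\xi\|^6\le15k^3$. By Cauchy–Schwarz, the mean error of each step along the ideal chain is at most $\operatorname{poly}(k,\Lambda)\sigma^3$. Coupling the chains step by step shows that the implemented chain ends within $\operatorname{poly}(k,\Lambda)\sqrt\sigma$ of $\nu$.

*All temperatures.* Begin with $\operatorname{poly}(k,\Lambda,J)$ independent uniform points of $\Delta$. At each temperature, use one batch to compute $\Sigma$ and discard it. Move the other points independently, leaving them in place if $\Sigma$ is singular.

Choose $\sigma=1/\operatorname{poly}(k,\Lambda,J)$ so that the errors of all moves sum to at most $1/8$. After each temperature, couple the surviving points with independent exact samples. Rounding fails with total probability at most $1/8$. A final surviving point is therefore within $1/4$ of $\nu_{\kappa/\delta}$, and the number of evaluations is polynomial in $k,\Lambda,J$. ∎

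**Proof of Theorem 1.** Let $p_i(s)=r_i(s)(M_ir_{-i})(s)/m_z(r)$ be the distribution of player $i$'s infostate at $\beta$.

*Balancing.* Given $v_i\in[-1,1]^{S_i(z)}$, call $e=\sum_i\langle v_i,p_i\rangle$ their excess. Put $v_i^t=\max\{v_i-t,-1\}$, and take the least $t\ge0$ for which these vectors have nonpositive excess. Then $a_i(s)=v_i^t(s)(M_ir_{-i})(s)$ is a balanced answer.

For $t\le2$ we have $v_i^t+1\le(1-t/2)(v_i+1)$. Since $(1-e/2)(2+e)\le2$, the chosen $t$ is at most $\max\{e,0\}$.

For a vector network, $v_i^\delta$ is at most the equilibrium values, whose excess is zero. Hence $t\le\delta$, and the answer is $2\delta$-sound.

*Scalar networks.* Fix $i$ and put $w=M_ir_{-i}$. Coordinates with $w(s)=0$ are irrelevant, so keep only the other $k\le K$. On $\Delta$, define

$$f(x)=\min_{\pi_{-i}}\langle x,B_i(r_{-i},\pi_{-i})/w\rangle .$$

This function is continuous and concave, with values in $[-1,1]$. For $x\ne0$, it equals $\|x\|_1$ times player $i$'s value at the PBS with ranges $x/w$ and $r_{-i}$. One call therefore gives $\hat f(x)$ within $\delta$ of $f(x)$. A minimizer at $p_i$ gives $v^*\in[-1,1]^k$ with $f(x)\le\langle v^*,x\rangle$ on $\Delta$ and $\langle v^*,p_i\rangle=V_i(\beta)$.

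Run the ellipsoid method on the constraints

$$v\in[-1,1]^k,\qquad\langle v,p_i\rangle\le\hat f(p_i)+2\delta,\qquad\langle v,x\rangle\ge\hat f(x)-2\delta\quad(x\in\Delta).$$

At the current center $v$, check the first two constraints directly. If they hold, apply Lemma 2 to $\langle v,\cdot\rangle-f$ and check the third constraint at the point returned. Cut if a checked constraint fails, and otherwise stop.

All points of the cube within $\ell_\infty$-distance $\delta$ of $v^*$ satisfy every constraint, and they have volume at least $\delta^k$. The initial ball of radius $\sqrt k$ has volume at most $C^k$. Each cut multiplies the volume by at most $e^{-1/(2k+2)}$ [13]. The method thus always stops within $O(k^2\log(2/\delta))$ steps. Divide the failure probability $\gamma$ among these steps and the two players.

If no use of Lemma 2 fails, the final vector $v_i$ satisfies

$$\langle v_i,p_i\rangle\le V_i(\beta)+3\delta,\qquad f(x)-\langle v_i,x\rangle\le\zeta:=\delta(14+2K/\kappa)\quad(x\in\Delta).$$

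Consider the finite game in which player $i$ privately chooses $s$, a history in $s$ is drawn according to chance and $r_{-i}$, and player $i$ receives the continuation payoff minus $v_i(s)$. The second inequality says that this game has value at most $\zeta$. By the minimax theorem and Kuhn's theorem, a single policy $\pi_{-i}$ satisfies $B_i(r_{-i},\pi_{-i})/w\le v_i+\zeta$.

The excess of $(v_1,v_2)$ is at most $6\delta$. Balancing gives a $(\zeta+6\delta)$-sound answer, as claimed. ∎

## B Proofs for Search (Lemma 1 and Theorem 2)

**Proof of Lemma 1.** Write $M=M_{-i}$ and $\bar r=\sum_j\rho_jr_i^j$. Then $M\bar r\le My+M|y-\bar r|$. Balance gives $\sum_j\rho_ja^j_{-i}\ge-M\bar r$, which proves the first claim.

At an infostate $s$ with $\bar r(s)>0$, let player $i$ draw $j$ with probability $\rho_jr_i^j(s)/\bar r(s)$ and follow the policy that witnesses soundness of answer $j$. At other infostates, play arbitrarily. Kuhn's theorem gives an equivalent behavioral policy $\pi_i$.

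Against any opposing policy, the counterfactual payoffs for $(\bar r,\pi_i)$ are the $\rho$-weighted sums of those for the witnesses. Hence

$$B_{-i}(\bar r,\pi_i)\le\sum_j\rho_ja_{-i}^j+\eta M\bar r.$$

Replacing $\bar r$ by $y$ raises the left side by at most $M|y-\bar r|$. The second claim follows because $1+\eta\le3$. ∎

The next lemma is the volume argument of [14]. We include it because we need the location of the center.

**Lemma 3.** *Let $E,E'$ be ellipsoids with centers $u,u'$. Their convex hull contains an ellipsoid centered at $(u+u')/2$ with volume at least $\sqrt{\operatorname{vol}E\operatorname{vol}E'}$. If $u\notin\operatorname{int}E'$, the bound improves by a factor $\sqrt{9/8}$.*

*Proof.* After an affine map, $E=-w+A\mathbb B$ and $E'=w+A^{-1}\mathbb B$, where $\mathbb B$ is the unit ball and $A$ is positive diagonal. The geometric mean of the volumes is $\operatorname{vol}\mathbb B$.

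Let $s$ be the largest entry of $A$. The hull contains $\frac12(A+A^{-1})\mathbb B$, whose volume is at least $\frac12(s+1/s)\operatorname{vol}\mathbb B$. This proves the first claim, and the second when $s^2\ge2$.

If $s^2<2$ and $u\notin\operatorname{int}E'$, then $\|2Aw\|\ge1$, so $\|w\|^2\ge1/8$. The support function $h$ of the hull satisfies

$$\|\xi\|^2\le\|A\xi\|\,\|A^{-1}\xi\|\le\big(h(\xi)+\langle w,\xi\rangle\big)\big(h(\xi)-\langle w,\xi\rangle\big).$$

The hull therefore contains $(I+ww^\top)^{1/2}\mathbb B$, whose volume is $\sqrt{1+\|w\|^2}\operatorname{vol}\mathbb B$. ∎

**Proof of Theorem 2.** *Duality.* For $y\ge0$,

$$3\langle M_{-i}|d|,y\rangle=\max_{|\alpha|\le3M_iy}\langle\alpha,-d\rangle .$$

Substitute this into (2), and exchange minimum and maximum by linear programming duality. Minimizing over $\rho\ge0$ imposes exactly the cuts that define $P_{i,\ell}$. Summing over the players gives

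$$g:=\lambda_1+\lambda_2=-\min\{G(u):u_{i,\ell}\in P_{i,\ell}\text{ for all }i,\ell\}. \tag{7}$$

If no leaves remain, $g=0$ by the minimax theorem. Otherwise, taking $x_i'=x_i$ in the definition of $G$ gives

$$G(u)\ge\sum_\ell\big(\langle\alpha_{1,\ell},x_{1,\ell}\rangle+\langle\alpha_{2,\ell},x_{2,\ell}\rangle\big). \tag{8}$$

In particular, $g\le6$ by (1).

*A positive gap forces large ellipsoids.* Let $\Phi$ be the supremum in step 2. Let $\Phi_0$ be the same supremum with no cuts and without the constraint on $G$. It is finite. Indeed, plans in the relative interiors of the $X_i$, with $\alpha=0$, give interior blocks. Also, every admissible ellipsoid satisfies $0\le y\le2x_{-i,\ell}$ and $|\alpha|\le3M_iy$, so the ellipsoids are uniformly bounded.

The linear map $\Psi(\alpha,y)=(\alpha/3+2M_iy,\ y)$ sends the uncut cone into $\{y\ge0,\ M_iy\le\alpha\le3M_iy\}$. Every point of this set satisfies every cut, because $|a_{-i}^j|\le M_{-i}r_i^j$. The product of the determinants of $\Psi$ over all blocks is at least $3^{-n}$, and the block dimensions sum to at most $2n$.

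Suppose $g>0$, and let $u^*$ attain (7). Take any configuration $(u^0,E^0)$ admitted in the definition of $\Phi_0$. By (1), $G(\Psi u^0)\le8$. For $\theta=g/(g+8)\ge g/14$, the candidate $(1-\theta)u^*+\theta\Psi u^0$ thus has $G\le0$. Its blocks are the centers of the ellipsoids $(1-\theta)u^*_{i,\ell}+\theta\Psi E^0_{i,\ell}\subseteq P_{i,\ell}$. So step 2 is feasible, and

$$\Phi\ge\Phi_0+2n\log(g/14)-n\log3. \tag{9}$$

*Each answer shrinks the ellipsoids.* By (8), the leaf in step 3 exists. The blocks are interior points, so $m_\ell(x)>0$ and the query is a PBS.

Evaluate the two new cuts at their respective centers. The two values sum to

$$\sum_i\langle\alpha_{i,\ell},x_{i,\ell}\rangle+\sum_i\langle a_i,x_{i,\ell}\rangle\le0 .$$

Neither cut is the zero functional, since cut $i$ takes the value $m_\ell(x)>0$ at $(M_ix_{-i,\ell},0)$. Hence at least one old center is outside the interior of its new cone.

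Apply Lemma 3, block by block, to the chosen configuration and any configuration feasible after the cuts. By convexity, the resulting configuration was feasible before the cuts. Therefore

$$\Phi_{\rm old}\ge\tfrac12(\Phi_{\rm old}-0.01+\Phi_{\rm new})+\tfrac12\log(9/8),$$

which gives $\Phi_{\rm new}\le\Phi_{\rm old}-1/10$.

If $g>0$ after $N$ answers, then $\Phi\le\Phi_0-N/10$. Together with (9), this yields $g\le14\sqrt3\,e^{-N/(20n)}\le25e^{-N/(20n)}$. ∎

## C Proof for Test-Time Play (Theorem 3)

Call a search **good** if all its answers are $\eta$-sound. Suppose every search has gap at most $\varepsilon$ and, given the earlier searches, is good with probability at least $1-\gamma$. We show that exploitability is at most

$$2D\eta+D\varepsilon+9D\gamma. \tag{10}$$

We may assume $\eta\le2$, since otherwise the claim is trivial. Let $v^*$ be player 1's game value.

*One subgame.* Suppose the current search is good. Take player 2's minimizer in (2), with root weights $q$, and extend it below the leaves by Lemma 1. Against this policy, every policy of player 1 with range $r$ satisfies

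$$\text{expected payoff}+\langle b,q\rangle\le\lambda_2+\eta. \tag{11}$$

If the parent search was also good, Lemma 1 gives player 1 a continuation with $B_2\le b+\eta M_2r$. The truncation in (3) preserves this bound because $B_2\le M_2r$. For this continuation, the left side of (11) is at least $-\eta$. Thus $\lambda_2\ge-2\eta$ and

$$\lambda_1\le2\eta+\varepsilon .$$

If the subgame has no leaves, the gap and the $\eta$ in (11) disappear, so $\lambda_1\le\eta$. In the first subgame, using an equilibrium policy in (11) gives $\lambda_1\le-v^*+\eta+\varepsilon$. Whether or not the searches are good, $\lambda_1\le4$, by taking $\rho=0$ and using (1).

*The whole game.* Fix an opponent policy. Assign independent random bits to every subgame, and fix them for now. This determines the agent's range $r^z$ and cap $b^z$ at every root $z$, with both set to zero where the agent never arrives. Let $q^z$ be the opponent's range, and put $m^z=m_z(r^z,q^z)$. Then

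$$U_2^z+\sum_{\ell\text{ leaf of }z}\langle b^\ell,q^\ell\rangle-\langle b^z,q^z\rangle\le\lambda_1^z\,m^z. \tag{12}$$

To see this, split the opponent's plan according to its root infostates. Those with $M_2r^z=0$ contribute zero to every term, since $|b|\le M_2r$ at the root and at the leaves. The rest of the plan is $m^z$ times a member of $X_2$, so (2) and (3) apply.

Summing (12) over all roots cancels the caps. The opponent's expected payoff is therefore at most $\sum_z\lambda_1^zm^z$. At each level $0,\dots,D$, the probabilities $m^z$ sum to at most one, and subgames at level $D$ have no leaves. If all searches are good, the sum is at most

$$(-v^*+\eta+\varepsilon)+(D-1)(2\eta+\varepsilon)+\eta=-v^*+2D\eta+D\varepsilon .$$

A bad search at $z$ adds at most $5m^z$ for its own subgame and $4m^z$ for its children. The number $m^z$ does not depend on the bits used at $z$. Bad searches occur only at levels below $D$, so their expected contribution is at most $9D\gamma$. This proves (10).

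*Part (b).* Obtain $T$ times as many answers as there are leaves. Theorems 1 and 2 give $\eta=2\delta$, $\varepsilon=25e^{-T/(20K)}$ and $\gamma=0$.

*Part (a).* Obtain $T'=\lceil20K\log(25/\delta)\rceil$ times as many answers as there are leaves, each with failure probability $\delta/(T'L)$. Then we may take $\varepsilon=\gamma=\delta$. By Theorem 1, the number of calls per leaf is at most $(Ke^\kappa\log(2L/\delta))^{C_0}$ for an absolute constant $C_0$.

Set $\kappa=(\log T)/(2C_0)$. If $T\ge(K\log(2L/\delta))^{2C_0}$, the budget is respected, and $\kappa\ge1$ because $K\log(2L/\delta)\ge2\log4>e$. Substituting $\eta=\delta(20+4C_0K/\log T)$ into (10) completes the proof. ∎

## D Proof of the Lower Bound (Theorem 4)

The game has $n=\lceil D/2\rceil$ stages. In each stage the agent chooses between two leaves, one of which is worth $\varepsilon$ more than the other. The network conceals which one.

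Put $d=\lfloor(K-1)/2\rfloor$. First suppose $d\ge8\log(16T)$, and set

$$\theta^2=\frac{2\log(16T)}d\le\frac14,\qquad\varepsilon=\frac\delta{16\theta^2}.$$

Then $\varepsilon\ge c\delta(1+K/\log T)$.

*Two convex functions.* For a unit vector $u\in\mathbb R^d$, write $t_\perp=t-\langle u,t\rangle u$ and

$$N_u(t)=\max\{\langle w,t\rangle:\|w\|\le1,\ |\langle w,u\rangle|\le\theta\}.$$

Define

$$g(t)=\max\Big\{\frac{\|t\|}\theta,\ \frac{2\|t\|}\theta-3\Big\},\qquad f_u(t)=\max\Big\{-1,\ \frac{\|t_\perp\|}\theta-\langle u,t\rangle,\ \frac{2N_u(t)}\theta-3\Big\}.$$

Their minima are $g(0)=0$ and $f_u(u)=-1$.

Call $t$ **uninformative** if $|\langle u,t\rangle|\le\theta\|t\|$. For such $t$, put $s=\|t\|/\theta$. Then $N_u(t)=\|t\|$, and the middle term of $f_u$ lies between $(1-2\theta^2)s$ and $(1+\theta^2)s$. If $s\ge4$, both functions equal $2s-3$. Hence, for every uninformative $t$,

$$|f_u(t)-g(t)|\le8\theta^2. \tag{13}$$

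Both functions are maxima of affine functions with slopes of norm at most $2/\theta$ and constant terms in $[-3,0]$. For each, choose a finite list of these affine functions whose maximum is within $8\theta^2$ of it on the ball of radius $\sqrt d$. Supporting functions at the points of a net give lists of size $e^{O(d\log d)}$. Include the constant $0$ in the list for $g$, and the constant $-1$ in the list for $f_u$.

*The game.* Each stage has its own hidden parameters $(\ell^*,u)$ and consists of two subgames.

1. Player 1 publicly chooses a leaf $\ell\in\{1,2\}$ and privately chooses one of the $2d$ points $\pm\sqrt d\,e_j$.
2. Player 2 publicly chooses an affine function. It comes from the list for $f_u$ if $\ell=\ell^*$, and from the list for $g$ otherwise. The private point is revealed, and player 1 earns $-\varepsilon$ times the function's value there.

Play passes through $2n-1\le D$ leaves, each with at most $2d+1\le K$ infostates. Since $1/\theta\le\sqrt d$, each stage payoff has magnitude at most $\varepsilon(2d+3)\le\delta K^2$. The total payoff therefore lies in $[-1,1]$.

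Each stage has value exactly $\varepsilon$. Player 1 guarantees it by choosing $\ell^*$ and a distribution of points with mean $u$, which exists because $\|u\|_1\le\sqrt d$. By always choosing the constant function, player 2 pays $\varepsilon$ when $\ell=\ell^*$ and zero otherwise. Fix this policy for the opponent.

*The network.* Let $A$ be the payoff accumulated so far, which is public. After stage $j$, the network returns the exact value $A+(n-j)\varepsilon$.

At a leaf in the middle of stage $j$, let $t$ be the mean of the private point under the PBS. The network returns $A+(n-j)\varepsilon-\varepsilon g(t)$, except that it uses $f_u$ in place of $g$ when $\ell=\ell^*$ and $t$ is informative. By (13) and the choice of the lists, its error is at most $16\theta^2\varepsilon=\delta$. No answer depends on the parameters of later stages.

*The agent's loss.* Fix the parameters of the earlier stages, and draw $\ell^*$ and $u$ independently and uniformly. Consider the run in which all calls at the two current leaves are answered using $g$. This run makes at most $2T$ calls and is independent of $(\ell^*,u)$, so it selects $\ell^*$ with probability $1/2$.

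By the spherical cap bound, each fixed $t$ is informative with probability at most $2e^{-d\theta^2/2}=1/(8T)$. The actual run therefore differs from this one with probability at most $1/4$. So for some $(\ell^*,u)$, the agent selects $\ell^*$ with probability at most $3/4$.

Fix such parameters stage by stage. The agent earns at most $3n\varepsilon/4$ in a game of value $n\varepsilon$. Its exploitability is at least $n\varepsilon/4\ge cD\delta(1+K/\log T)$.

*The remaining case.* If $d<8\log(16T)$, then $K/\log T\le C$. Use the same stages with no private choice and only a dummy response. Let the payoff be $\varepsilon=\delta$ at $\ell^*$ and zero at the other leaf. The network returns $A+(n-j)\delta$ at both leaves, so its error is at most $\delta$. The agent can only guess $\ell^*$, and loses at least $n\delta/2$ for some choice of parameters.

This last construction works for every $K$ and $T$. Each player has a single infostate at each leaf, so it also proves the claim for vector networks. ∎
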